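# Joint Network-Source Decoding by Gaussian Elimination: When Does Side Information Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source over a finite alphabet is sent through a linear network code to several terminals, each holding its own side information. We ask whether the source encoder, which may be nonlinear, can be chosen so that a terminal saves rate by Gaussian elimination: it converts its side information into linear equations on the codeword, adds the equations delivered by the network, and solves. For binary symmetric correlation, and for every joint distribution without zero entries, the answer is no. Whatever the encoder, such a terminal needs asymptotically as many network equations as the worst-informed terminal, unless it prepares exponentially many systems. When the codeword must also be decodable without side information, a saving is possible if and only if the joint distribution has a zero entry. For a uniform bit seen through a Z-channel with crossover probability $1/(2^c-1)$, $c\ge2$, we give a randomized nonlinear code that approaches the cut-set bound simultaneously at such terminals and at terminals without side information. It runs in polynomial time for every fixed gap to the bound, and is chosen without knowledge of the network code.

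## 1 Introduction

This work concerns the decoding of a source that reaches several terminals through a linear network code. A node observes $n$ symbols of a source $X$ and maps them to a binary codeword $Z$. Terminal $t$ receives $k_t$ linear equations on $Z$, where $k_t$ is limited by its max-flow, and also observes side information $Y^t$. A terminal with good side information should manage with few equations. It then cannot invert the network code, and must decode the network code and the source code together.

Two examples are worth comparing. A noisy measurement of the source may differ from it in either direction. An old copy of a table whose bits are set but never cleared differs from the current table in one direction only. For the decoders studied here, this distinction is decisive.

The optimal rates are known. Slepian and Wolf [2] showed that rate $H(X|Y^t)$ suffices over a single link, and Wyner [3] attained it with linear codes for binary symmetric correlation. Ho et al. [4] and Bakshi and Effros [5] extended the result to networks, with decoders of exponential complexity. Separating the source code from the network code loses rate in general [6]. The practical schemes of [7] and [8], respectively, give up rate or restrict the network.

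Avin, Borokhovich, Cohen and Lotker [1] identified the difficulty: a terminal sees the product of the source's parity-check matrix and a network transfer matrix, and this product need not have any structure. They proposed to sparsify it, which helps when the terminals have side information of comparable strength.

Their setting suggests another possibility. A terminal already solves linear equations, and Gaussian elimination is indifferent to the structure of the transfer matrix. *Can the source code be chosen so that side information simply supplies the missing equations?* For erasures, the identity encoder does this. For other correlations, assumed equalities between symbols have been used as extra equations in approximate decoding [9]. Repeatedly guessing such equalities is Prange's method [10], which also underlies [1, Algorithm 2]. With a linear encoder, these guesses are easily seen to be rarely correct. We have not found the question studied for nonlinear encoders, which turn out to be strictly more powerful.

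**Main Contribution:** We define the rate needed for decoding by elimination and determine exactly when side information reduces it. The converse holds for every encoder and every linear network code, and allows subexponentially many guesses. It shows that side information is useful only through the source symbols that it rules out. Its special case in which the guessed equations alone determine the codeword is the Gács–Körner phenomenon [11]; here they may leave a number of unknowns linear in $n$. In the other direction, we construct polynomial-time nonlinear codes that reach the cut-set bound for an infinite family of Z-channels. Under a uniformly random transfer matrix, an injective linear encoder would leave the same terminals with a random linear code to decode. The converse is specific to the decoders defined below, and we do not determine the exact rate for every joint distribution.

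Section 2 sets up the model. Section 3 states the main theorem and proves the converse. Section 4 gives the coding algorithm, Section 5 evaluates its rates, and Section 6 concludes.

## 2 Preliminaries

**Network and Source Model:** The source and the side information sequences are jointly memoryless over finite alphabets, and the number of terminals is fixed. Every symbol has positive marginal probability. Blocks are written in boldface, and logarithms are binary. When one terminal is under discussion, we write $Y$ for its side information and $P$ for the distribution of $(X,Y)$. Put
$$S(y)=\{x:P(x,y)>0\},\qquad S=S(Y).$$
Thus $S$ records which source symbols remain possible after $Y$ is seen.

An *encoder* is any map $f:\mathcal X^n\to\mathrm{GF}(2)^r$, with $r$ arbitrary, and $Z=f(\mathbf X)$. Terminal $t$ receives $ZB_t$, where $B_t$ is a binary matrix of rank $k_t$ known to it. Linear network codes over $\mathrm{GF}(2^m)$ have this form [1, Proposition 1]. The cut-set bound on the rate $k_t/n$ is $H(X|Y^t)$. We use its standard strong form.

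**Fact 1.** *Let $(X,Y)$ have distribution $Q$, and let $R<H_Q(X|Y)$. There is $\epsilon>0$ such that, for large $n$ and any sets $\mathcal F(\mathbf y)$ of size at most $2^{Rn}$, we have $Q^n(\mathbf X\in\mathcal F(\mathbf Y))<2^{-\epsilon n}$.*

Indeed, for $R<R'<H_Q(X|Y)$, Hoeffding's inequality gives $Q^n(\mathbf X|\mathbf Y)\le2^{-R'n}$ outside an event of exponentially small probability.

**Decoding by Elimination:** The solutions of a consistent system of linear equations form an affine subspace, so we describe the decoder in those terms.

**Definition 1.** An *elimination decoder with $G$ guesses* assigns to each $\mathbf y$ affine subspaces $L_1(\mathbf y),\dots,L_G(\mathbf y)$ of $\mathrm{GF}(2)^r$. It *succeeds* if, for some $j$, the codeword $Z$ is the unique solution of
$$z\in L_j(\mathbf Y),\qquad zB_t=ZB_t .$$

The guesses and the encoder may depend on $B_t$, and may be arbitrarily hard to compute. The guesses may not depend on the received bits. In a converse, any randomness of the encoder or decoder can be fixed.

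A successful guess contains $Z$ and has dimension at most $k_t$. Conversely, suppose that one of $G$ guesses of dimension at most $k$ contains $Z$. If $B_t$ is an independent, uniformly random matrix with $k+\log G+j$ columns, then no other point of any guess fits the received bits, except with probability $2^{-j}$. This motivates the following definition, for a network that also serves a terminal without side information.

**Definition 2.** The *elimination rate* $\Lambda(X|Y)$ is the infimum of the numbers $R$ with the following property. For every $\epsilon>0$ and all large $n$, there are an encoder and at most $2^{\epsilon n}$ guesses $L_j(\mathbf y)$, of dimension at most $Rn$, such that:

1. $\mathbf X$ can be recovered from $Z$ alone with probability at least $1-\epsilon$;
2. $Z\in\bigcup_jL_j(\mathbf Y)$ with probability at least $1-\epsilon$.

Fact 1 and ordinary compression give $H(X|Y)\le\Lambda(X|Y)\le H(X)$.

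**Linear Encoders:** These are governed by an observation of Odlyzko [12].

**Fact 2.** *Suppose that each of $m$ independent bits takes either value with probability at most $1-\beta$. Then an affine subspace of dimension $k$ has probability at most $(1-\beta)^{m-k}$.*

The reason is that some $k$ coordinates determine the others on the subspace. Hence an injective linear encoder for a binary source needs one network equation for almost every bit that the side information leaves uncertain, however biased that bit is. The argument does not apply to nonlinear encoders, since the preimage of a subspace can then be an arbitrary set.

## 3 Limits of Decoding by Elimination

A *rectangle* of $P$ is a set $\{x,x'\}\times\{y,y'\}$ of four pairs, all of positive probability. Its *switch* is the matrix with entries $+1$ at $(x,y),(x',y')$, entries $-1$ at $(x,y'),(x',y)$, and zeros elsewhere. Let $\mathcal Q(P)$ consist of the distributions $Q$ that have the same support as $P$ and for which $Q-P$ is a real linear combination of switches. They all have the marginals of $P$. Define
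$$H^*(X|Y)=\sup_{Q\in\mathcal Q(P)}H_Q(X|Y).$$

The point of this section is that guesses which work for $P$ can be adapted to every $Q\in\mathcal Q(P)$. Lemma 3 treats one switch, and Proposition 1 iterates it. They lead to our main result.

**Theorem 1.** *Let $P$ be a distribution of $(X,Y)$ on finite alphabets.*

*(a) $\Lambda(X|Y)=\Lambda(X|S)$, and $\Lambda(X|Y)\ge H^*(X|Y)\ge H(X|S)$.*

*(b) $\Lambda(X|Y)<H(X)$ if and only if $P$ has a zero entry.*

*(c) Suppose that $P$ has no zero entry. Let $Y'$ be the side information of another terminal, and let $R<H(X|Y')$. There is $\delta>0$ such that the following holds for large $n$ and every encoder. If $\mathbf X$ can be recovered from $(Z,\mathbf Y')$ with error probability $P_e$, then an elimination decoder with side information $\mathbf Y$, at most $Rn$ network equations and $G$ guesses succeeds with probability at most*
$$2P_e+G\,2^{-\delta n}.$$

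Part (c) covers the binary symmetric correlations of [1]. There, every terminal that decodes by elimination with subexponentially many guesses needs rate $\max_tH(X|Y^t)$. At that rate one could simply multicast the whole codeword.

Part (a) also restricts distributions that have zero entries. The derivative of $H_Q(X|Y)$ along a switch, at $Q=P$, is
$$\log\frac{P(x,y')P(x',y)}{P(x,y)P(x',y')}.$$
Therefore $\Lambda(X|Y)=H(X|Y)$ is possible only if every $2\times2$ submatrix of $P$ without zeros is singular.

### 3.1 Analyzing Guesses Via Switches

We need two inequalities for product distributions. The first is a case of reverse hypercontractivity (see [13]). The second follows from hypercontractivity, as in Ahlswede and Gács [14]. Neither is new, and Appendix A gives short proofs of the forms we use.

**Lemma 1.** *Let the pairs $(X_i,Y_i)$ be independent. Suppose that the distribution of each is the average of $\mu_i\otimes\nu_i$ and some distribution with marginals $\mu_i,\nu_i$. Then, for all sets $\mathcal A,\mathcal B$,*
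$$\Pr(\mathbf X\in\mathcal A,\ \mathbf Y\in\mathcal B)\ge\big(\Pr(\mathbf X\in\mathcal A)\Pr(\mathbf Y\in\mathcal B)\big)^2 .$$

Below, a *partial* map may be undefined at some points. An event involving an undefined value does not occur.

**Lemma 2.** *Let the pairs $(X_i,A_i)$ be independent. Suppose that every value of $X_i$ has probability at least $\alpha>0$, and that there are symbols $a_i$ with $\Pr(A_i=a_i\mid X_i)\ge\gamma>0$. Put $\kappa=\alpha\gamma/8$. Then, for all partial maps $g,g'$,*
$$\Pr\big(g(\mathbf X)=g'(\mathbf A)\big)\le\max_c\ \Pr\big(g(\mathbf X)=c\big)^{\kappa}.$$

The next lemma is the key step. We mask some symbols of $\mathbf Y$, so that $\mathbf X$ and $\mathbf Y$ are independent given the masked word. We then intersect the guesses belonging to several random completions of that word, in the manner of dependent random choice [15]. Dimension cannot drop by much at every intersection, so some intersection lies almost inside a fresh guess. This splits a correct guess into one condition on $\mathbf X$ and one on $\mathbf Y$, and such a pair of conditions survives a change of coupling.

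**Lemma 3.** *Let every positive entry of $P$ be at least $m>0$. Let $D$ be a switch of $P$, let $Q=P+\theta D$ with $|\theta|\le m/4$, and put $\kappa=m/48$. Let $f$ be a partial encoder, let each $L(\mathbf y)$ be an affine subspace of dimension at most $k$, and put*
$$\sigma=P^n\big(f(\mathbf X)\in L(\mathbf Y)\big).$$
*For every integer $M\ge1$ there are translates $L'(\mathbf y)$ of $L(\mathbf y)$ such that*
$$Q^n\big(f(\mathbf X)\in L'(\mathbf Y)\big)\ge\left(\frac{2^{-k/M}\,\sigma^{2M+2}}{M^2}\right)^{1/\kappa}.\tag{1}$$

*Proof.* Let $\square$ be the rectangle of $D$, and put $P_0=P-\frac m2\mathbf 1_\square$. We extend $P$ and $Q$ to triples $(A,X,Y)$, where $A$ equals either $Y$ or a mask symbol $*$:
$$P(y,x,y)=Q(y,x,y)=P_0(x,y),$$
$$P(*,x,y)=\tfrac m2\mathbf 1_\square(x,y),\qquad Q(*,x,y)=\tfrac m2\mathbf 1_\square(x,y)+\theta D(x,y).$$
These extensions have three properties.

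(i) Under $P$, the variables $X$ and $Y$ are independent given $A$.

(ii) Each of the pairs $(A,X)$ and $(A,Y)$ has the same distribution under $P$ and $Q$. Under $Q$, the distribution of $(X,Y)$ given $A$ is of the form required in Lemma 1. For $A\ne*$ it is a product. For $A=*$ it is the average of $\frac14\mathbf 1_\square$ and $\frac14\mathbf 1_\square+\frac\theta mD$.

(iii) Under $Q$, given $Y=y$, the pair $(X,A)$ satisfies the hypothesis of Lemma 2 with $\alpha=m/2$, $\gamma=1/3$ and distinguished symbol $y$. Indeed, on the support we have $P_0\ge m/2$ and $P_0\le Q\le P_0+3m/4$.

First work under $P^n$. Given $\mathbf A$, draw $\mathbf X$ and $M+1$ copies $\mathbf Y_1,\dots,\mathbf Y_{M+1}$ of $\mathbf Y$, all conditionally independent. Put
$$W_j=L(\mathbf Y_1)\cap\dots\cap L(\mathbf Y_j).$$
By (i), conditioning on $(\mathbf A,\mathbf X)$ and applying Jensen's inequality gives
$$\Pr\big(f(\mathbf X)\in W_{M+1}\big)\ge\sigma^{M+1}.$$

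Call an affine subspace *thin for* $\mathbf y$ if it meets at most $2^{k/M}$ translates of $L(\mathbf y)$. If $W_{j+1}$ is nonempty, then $W_j$ meets exactly $2^{\dim W_j-\dim W_{j+1}}$ translates of $L(\mathbf Y_{j+1})$. Since $\dim W_1\le k$, whenever $W_{M+1}$ is nonempty there is $j\le M$ such that $W_j$ is thin for $\mathbf Y_{j+1}$. Hence, for some fixed $j$,
$$\Pr\big(f(\mathbf X)\in W_j,\ W_j\text{ is thin for }\mathbf Y_{j+1}\big)\ge\sigma^{M+1}/M .$$
Given $\mathbf A$, the three variables $\mathbf X$, $W_j$ and $\mathbf Y_{j+1}$ are independent. For each $\mathbf a$, fix a value $W(\mathbf a)$ of $W_j$ that maximizes the product of
$$u(\mathbf a)=\Pr\big(f(\mathbf X)\in W(\mathbf a)\mid\mathbf a\big)\quad\text{and}\quad v(\mathbf a)=\Pr\big(W(\mathbf a)\text{ is thin for }\mathbf Y\mid\mathbf a\big).$$
Then $\mathrm E[u(\mathbf A)v(\mathbf A)]\ge\sigma^{M+1}/M$.

Now work under $Q^n$. By (ii), the functions $u,v$ and the distribution of $\mathbf A$ are unchanged, and Lemma 1 applies given $\mathbf A$. Thus
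$$Q^n\big(f(\mathbf X)\in W(\mathbf A),\ W(\mathbf A)\text{ is thin for }\mathbf Y\big)\ge\mathrm E\big[(uv)^2\big]\ge\sigma^{2M+2}/M^2 .$$
On this event, $f(\mathbf X)$ lies in one of at most $2^{k/M}$ translates of $L(\mathbf Y)$, and these translates are determined by $(\mathbf A,\mathbf Y)$. Choosing the best of them for each $(\mathbf a,\mathbf y)$ gives a translate $g'(\mathbf a,\mathbf y)$ of $L(\mathbf y)$ with
$$Q^n\big(f(\mathbf X)\in g'(\mathbf A,\mathbf Y)\big)\ge2^{-k/M}\sigma^{2M+2}/M^2.\tag{2}$$

It remains to remove the dependence on $\mathbf A$. Condition on $\mathbf Y=\mathbf y$. Let $g(\mathbf x)$ be the translate of $L(\mathbf y)$ containing $f(\mathbf x)$, and let $L'(\mathbf y)$ be its most probable value. By (iii) and Lemma 2,
$$Q^n\big(f(\mathbf X)\in g'(\mathbf A,\mathbf y)\mid\mathbf y\big)\le Q^n\big(f(\mathbf X)\in L'(\mathbf y)\mid\mathbf y\big)^\kappa .$$
Averaging over $\mathbf y$, using the concavity of $s\mapsto s^\kappa$, and comparing with (2) proves (1). ∎

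We now repeat this step a number of times that does not depend on $n$. Finite chains of conditionally independent pairs play a related role in the study of common information [16].

**Proposition 1.** *Let $Q\in\mathcal Q(P)$, $R\ge0$ and $\epsilon>0$. There is $\delta>0$ such that the following holds for large $n$, every partial encoder $f$, and all affine subspaces $L(\mathbf y)$ of dimension at most $Rn$. If*
$$P^n\big(f(\mathbf X)\in L(\mathbf Y)\big)\ge2^{-\delta n},$$
*then there are translates $L'(\mathbf y)$ of $L(\mathbf y)$ with*
$$Q^n\big(f(\mathbf X)\in L'(\mathbf Y)\big)\ge2^{-\epsilon n}.$$

*Proof.* Let $2m$ be the smallest positive entry occurring in $P$ or $Q$. Write $Q-P=\sum_jc_jD_j$ with switches $D_j$, and choose an integer $T$ with $\sum_j|c_j|/T\le m/4$. Starting from $P$, perform $T$ rounds, each of which adds the matrices $c_jD_j/T$ one at a time. Every intermediate matrix is entrywise within $m/4$ of the segment from $P$ to $Q$, so its entries on the support are at least $m$. Lemma 3 therefore applies at every step.

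By (1), one step turns a probability of at least $2^{-\delta n}$ into a probability of at least $2^{-\delta'n}$, where
$$\delta'=\frac1\kappa\left(\frac RM+(2M+2)\delta+\frac{2\log M}n\right).$$
We can make $\delta'$ as small as we wish by taking $M$ large, then $\delta$ small and $n$ large. Choosing these parameters backwards along the finite chain proves the proposition. ∎

### 3.2 Proof of Theorem 1

Each converse statement has the same proof pattern. We restrict the encoder to a set on which no subspace can do well under a suitable $Q$. Proposition 1 then shows that no guess does well on that set under $P$.

First consider the distribution
$$Q_S(x,y)=P(y)\,P\big(x\mid S=S(y)\big),$$
under which $X$ and $Y$ are independent given $S$. It has the same support as $P$. On each block $s\times\{y:S(y)=s\}$, all entries of $P$ are positive, and $Q_S-P$ has zero row and column sums. Such a matrix is a combination of the switches through one fixed cell of the block. Hence $Q_S\in\mathcal Q(P)$, and $H^*(X|Y)\ge H(X|S)$.

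*The lower bound in (a).* Let $R<H_Q(X|Y)$ with $Q\in\mathcal Q(P)$. Take $\epsilon$ from Fact 1 and then $\delta$ from Proposition 1. Consider a scheme as in Definition 2 with parameter $\epsilon'$. Restrict its encoder to the blocks that are correctly recovered from their codewords. This restriction is injective, so a subspace of dimension at most $Rn$ contains the codewords of at most $2^{Rn}$ such blocks. By Fact 1 and Proposition 1, each guess contains the restricted codeword with probability less than $2^{-\delta n}$. Therefore
$$1-\epsilon'\le\epsilon'+2^{(\epsilon'-\delta)n},$$
which fails for small $\epsilon'$ and large $n$. Thus $\Lambda(X|Y)\ge H^*(X|Y)$.

*The equality in (a).* Since $S$ is a function of $Y$, we have $\Lambda(X|Y)\le\Lambda(X|S)$. For the reverse inequality, let $R>\Lambda(X|Y)$ and $\epsilon>0$. Regard $(X,S)$ as the source symbol. The block argument above still places $Q_S$ in $\mathcal Q(P)$, so Proposition 1 supplies some $\delta$. Take a scheme of rate $R$ for $Y$, with parameter $\epsilon'=\min\{\epsilon,\delta\}/2$.

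For each $\mathbf s$, build a list greedily. Add an affine subspace of dimension at most $Rn$ whenever, given $\mathbf S=\mathbf s$, the codeword lies in its uncovered part with probability at least $2^{-\epsilon n}$. The final list has at most $2^{\epsilon n}$ members.

Restrict the encoder to the pairs $(\mathbf x,\mathbf s)$ whose codeword is still uncovered. Under $Q_S^n$, the distribution of $\mathbf X$ given $\mathbf Y$ is its distribution given $\mathbf S$. So any subspaces $L'(\mathbf Y)$ of dimension at most $Rn$ contain the restricted codeword with probability less than $2^{-\epsilon n}$. By Proposition 1, each original guess contains it with probability less than $2^{-\delta n}$. The new lists, which depend only on $\mathbf S$, therefore miss $Z$ with probability at most $\epsilon'+2^{(\epsilon'-\delta)n}\le\epsilon$ for large $n$. Hence $\Lambda(X|S)\le R$.

*Part (b).* If $P$ has no zero entry, then $S$ is constant and (a) gives $\Lambda(X|Y)=H(X)$. The other direction is Corollary 1 below, whose proof does not use this section.

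*Part (c).* Let $\mathcal G$ be the set of blocks $\mathbf x$ that the other terminal recovers with conditional probability at least $1/2$. Markov's inequality gives $\Pr(\mathbf X\notin\mathcal G)\le2P_e$. For a fixed set $L$ of at most $2^{Rn}$ codewords and a fixed $\mathbf y'$, that terminal has at most $2^{Rn}$ possible outputs. By Fact 1, for some $\epsilon>0$ and large $n$,
$$\Pr(\mathbf X\in\mathcal G,\ Z\in L)\le2\Pr(Z\in L,\ \mathbf X\text{ is recovered})<2^{-\epsilon n}.$$
Here $Q_S$ makes $X$ and $Y$ independent. Apply Proposition 1 to $Q_S$ and the encoder restricted to $\mathcal G$. It shows that, for each guess of dimension at most $Rn$, the probability that $\mathbf X\in\mathcal G$ and the guess contains $Z$ is less than $2^{-\delta n}$. Guesses of larger dimension cannot succeed. A union bound finishes the proof. ∎

### 3.3 Equations of Higher Degree

A terminal might instead derive polynomial equations from its side information. If these are required to be very reliable, the same masking argument applies.

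**Proposition 2.** *For each $Q\in\mathcal Q(P)$ there is $c>0$ such that, for all $n,N\ge1$, all maps $\phi:\mathcal X^n\to\mathrm{GF}(2)^N$, and all linear subspaces $L(\mathbf y)$,*
$$Q^n\big(\phi(\mathbf X)\notin L(\mathbf Y)\big)\le4N\,P^n\big(\phi(\mathbf X)\notin L(\mathbf Y)\big)^c .$$

*Proof.* Denote the two probabilities by $\eta_Q$ and $\eta_P$. First let $Q$ be as in Lemma 3. Draw $(\mathbf A,\mathbf X,\mathbf Y)$ from $Q^n$, and draw further copies $\mathbf X_1,\dots,\mathbf X_M$ of $\mathbf X$ independently given $\mathbf A$. By (i) and (ii), each $(\mathbf X_j,\mathbf Y)$ has distribution $P^n$.

Among $M+1$ vectors in $\mathrm{GF}(2)^N$, at most $N$ lie outside the span of the others. By exchangeability, $\phi(\mathbf X)$ lies in the span of the $\phi(\mathbf X_j)$ except with probability $N/(M+1)$. Thus
$$\eta_Q\le M\eta_P+\frac N{M+1}.$$
Taking $M=\lfloor\sqrt{N/\eta_P}\rfloor$, or $M\to\infty$ if $\eta_P=0$, gives $\eta_Q/(4N)\le\sqrt{\eta_P/(4N)}$. Now iterate along the chain in the proof of Proposition 1. ∎

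To apply this, let $r$ be polynomial in $n$, and let $\phi$ list the monomials in $Z$ up to a fixed degree, including the constant. Suppose that $\mathbf X$ is recoverable from $Z$ with vanishing error, and that the terminal's equations fail with probability $n^{-\omega(1)}$. Then they also hold with high probability under $Q^n$. If each system has at most $2^{Rn}$ solutions, Fact 1 gives $R\ge H^*(X|Y)$.

## 4 A Randomized Algorithm for Nonlinear Source Coding

We now exploit the zero entries. Each source symbol is represented by one of several binary vectors, so that ruling out symbols confines the vector to a subspace. The freedom in choosing the representatives is then spent on satisfying parity checks, which recovers the rate lost by lengthening the symbols.

The ingredients are familiar: a many-to-one map from a vector space, as in Gallager [17], and binning as in Gel'fand and Pinsker [18]. An algebraic relative is the characteristic polynomial used in set reconciliation [19], on which every known element of the set imposes a linear condition.

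Let $U\in\mathrm{GF}(2)^d$ be any random vector jointly distributed with $X$, and independent of the side information given $X$. Let $V^t_y$ be the affine hull of the support of $U$ given $Y^t=y$, and put
$$\lambda_t=H(X)-H(U)+\mathrm E\dim V^t_{Y^t}.\tag{3}$$

**Theorem 2.** *Fix $R>\max_tH(X|Y^t)$ and rates $R_t$ such that, for each $t$, either $R_t=R$ or $\lambda_t<R_t<R$. For large $n$ there is a random code with $r=\lfloor Rn\rfloor$ that has the following properties.*

1. *For any fixed transfer matrices $B_t$ of ranks $\lfloor R_tn\rfloor$, all terminals recover $\mathbf X$ with probability at least $1-1/n$ over the code and the source.*
2. *Each terminal finds $Z$ by elimination with a single guess, and then finds $\mathbf X$ by searching tables of polynomial size.*
3. *Design, encoding and decoding take time polynomial in $n$. The degree depends on the distributions and the rates.*

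*In particular, $\Lambda(X|Y^t)\le\lambda_t$.*

Fix a small $\gamma>0$, and cut the source into sub-blocks of length $\ell=\lceil c_0\log n\rceil$, where $c_0$ is a large constant. Let $\mathcal T$ be the set of pairs $(\mathbf x,\mathbf u)$ of length $\ell$ that have positive probability and satisfy
$$P(\mathbf u|\mathbf x)\le2^{-\ell(H(U|X)-\gamma)},\qquad P(\mathbf x|\mathbf u)\ge2^{-\ell(H(X|U)+\gamma)}.$$
Put
$$m_1=\max\{0,\lfloor\ell(H(U|X)-2\gamma)\rfloor\},\qquad m_2=\lceil\ell(H(X|U)+2\gamma)\rceil .$$

**Algorithm 1.**

*Design.* Choose independently and uniformly a binary $d\ell\times m_1$ matrix $J$, a vector $\mathbf b\in\mathrm{GF}(2)^{m_1}$, a map $\varphi:\mathcal X^\ell\to\mathrm{GF}(2)^{m_2}$, a binary $(d\ell+m_2)\times\lfloor\ell(R-\gamma)\rfloor$ matrix $C$, and an invertible binary $r\times r$ matrix $\Gamma$.

*Encoding.*

1. For each sub-block $\mathbf x$, find the first $\mathbf u$ with $(\mathbf x,\mathbf u)\in\mathcal T$ and $\mathbf uJ=\mathbf b$. Put $g(\mathbf x)=(\mathbf u,\varphi(\mathbf x))$. If there is no such $\mathbf u$, leave $g(\mathbf x)$ undefined, send $Z=0$ and count an error.
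2. Concatenate the words $g(\mathbf x)C$. Append the fewer than $\ell$ leftover source symbols uncoded, and pad with zeros to length $r$.
3. Multiply by $\Gamma$ to obtain $Z$.

*Decoding at terminal $t$.*

1. For each sub-block $\mathbf y$ of side information, form
$$F(\mathbf y)=\{\mathbf u\in V^t_{y_1}\times\dots\times V^t_{y_\ell}:\mathbf uJ=\mathbf b\}\times\mathrm{GF}(2)^{m_2}.$$
2. Take the product of these spaces, leaving the uncoded bits free. The guess is its image under encoding steps 2 and 3, which are linear. Solve for $Z$.
3. Undo $\Gamma$. In each sub-block, find the unique $\mathbf x$ with $P(\mathbf x|\mathbf y)\ge2^{-\ell(H(X|Y^t)+\gamma)}$ for which $g(\mathbf x)C$ equals the recovered word.

Appendix B proves that this algorithm satisfies Theorem 2. We give two applications.

**Corollary 1.** *If $P(x_0,y_0)=0$ for some $x_0,y_0$, then $\Lambda(X|Y)<H(X)$.*

*Proof.* Choose $j$ with $\pi=(1-P(x_0))^j\le1/2$, and treat $j$ symbols as one. Let $U=0$ if none of the $j$ source symbols equals $x_0$. Otherwise let $U=1$ with probability $1/(2(1-\pi))$, and $U=0$ with the remaining probability. Then $U$ is a uniform bit, and it is known to be $0$ when all $j$ side information symbols equal $y_0$. By (3),
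$$\Lambda(X|Y)\le H(X)-P(y_0)^j/j. \qquad ∎$$

In the *Z-channel* with crossover probability $p$, a $0$ is always seen as $0$, and a $1$ is seen as $0$ with probability $p$.

**Corollary 2.** *Let $X$ be a uniform bit and $Y$ its output through a Z-channel with $0<p<1$. For every integer $c\ge1$,*
$$\Lambda(X|Y)\le\frac{(1+p)c-\log(2^c-1)}2.\tag{4}$$
*If $p=1/(2^c-1)$ with $c\ge2$, then $\Lambda(X|Y)=H(X|Y)$. In that case, suppose that every terminal either sees $X$ through this channel or has the largest conditional entropy among the terminals. Then Algorithm 1 attains all the rates $H(X|Y^t)+\epsilon$ simultaneously, for every fixed $\epsilon>0$.*

*Proof.* Let $U\in\mathrm{GF}(2)^c$ be zero if $X=1$, and a uniform nonzero vector if $X=0$. Then $H(U)=1+\frac12\log(2^c-1)$, $V_1=\{0\}$ and $V_0=\mathrm{GF}(2)^c$. Since $\Pr(Y=0)=(1+p)/2$, formula (3) gives (4).

If $p=1/(2^c-1)$, then $U$ is uniform on $V_y$ given $Y=y$. So (3) equals $H(X)-I(U;Y)$. This is $H(X|Y)$, because $X$ is a function of $U$ and $U$ is independent of $Y$ given $X$. The last assertion is Theorem 2 with $R=\max_tH(X|Y^t)+\epsilon$. ∎

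**Remark 1.** Suppose that one terminal has no side information. A linear encoder $Z=\mathbf XH$ must then be injective. If $B_t$ is uniformly random and independent of $H$, the product $HB_t$ is uniformly random as well. After removing the bits it knows, a Z-channel terminal must decode a random linear code of constant rate, from its syndrome, at noise level $p/(1+p)$. No polynomial-time algorithm is known for that task. The nonlinear encoder avoids it at the same rates.

## 5 Numerical Results

Table 1 evaluates the formulas above for a uniform bit seen through a Z-channel. The last column is $(1+p)/2$. By Fact 2, this is the best rate for elimination with a linear encoder, and the identity encoder attains it.

| $p$ | Cut-set bound | Algorithm 1 | Best $c$ | Linear encoders |
|---|---|---|---|---|
| 1/2 | 0.689 | 0.708 | 2 | 0.750 |
| 1/3 | 0.541 | 0.541 | 2 | 0.667 |
| 1/5 | 0.390 | 0.396 | 3 | 0.600 |
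| 1/7 | 0.311 | 0.311 | 3 | 0.571 |
| 1/10 | 0.242 | 0.246 | 3 | 0.550 |
| 1/15 | 0.180 | 0.180 | 4 | 0.533 |

*Table 1: Network equations per source bit for decoding by elimination.*

As $p\to0$, the rate of Algorithm 1 tends to zero, while linear encoders stay above $1/2$. The advantage of nonlinear encoding is therefore an unbounded factor. It depends on the zero entry: if a $0$ can also be seen as $1$ with any fixed probability in $(0,1)$, however small, Theorem 1 raises the elimination rate to $1$ in every row.

## 6 Conclusion

We asked when side information can replace missing network equations in Gaussian elimination. For finite memoryless sources, with a codeword that is also decodable without side information, it can replace a positive fraction of them exactly when it sometimes rules out a source symbol. For binary symmetric correlation, no encoder achieves a saving with subexponentially many guesses. For a uniform bit and a Z-channel with crossover probability $1/(2^c-1)$, a nonlinear encoder approaches the cut-set bound in polynomial time. The exact elimination rate of the remaining Z-channels is left open.

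## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We show that all nonnegative functions $u,v$ satisfy
$$\mathrm E\big[u(\mathbf X)^2v(\mathbf Y)^2\big]\ge(\mathrm Eu)^2(\mathrm Ev)^2 .$$
Indicator functions then give the lemma.

For one coordinate, we may assume $\mathrm Eu=\mathrm Ev=1$. Let $s,t$ be the standard deviations of $u,v$. Under the product distribution,
$$\mathrm E[u^2v^2]=(1+s^2)(1+t^2)\ge1+2st.$$
Under any distribution with the same marginals,
$$\mathrm E[u^2v^2]\ge2\mathrm E[uv]-1\ge1-2st.$$
The average of the two is at least $1$.

For $n$ coordinates, condition on $(X_1,Y_1)$ and use induction. Then apply the one-coordinate case to $\mathrm E[u|X_1]$ and $\mathrm E[v|Y_1]$. ∎

*Proof of Lemma 2.* Define $\rho$ by $1/\rho=1/2+\kappa$. We claim that all nonnegative functions $u,v$ satisfy
$$\mathrm E[u(\mathbf X)v(\mathbf A)]\le\|u\|_\rho\|v\|_2.\tag{5}$$
The same induction reduces this to one coordinate, where we may assume $\|u\|_2=1$. The variable $A$ can be generated from the output of a channel that erases $X$ with probability $\gamma$. Hence
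$$\|\mathrm E[u|A]\|_2^2\le(1-\gamma)+\gamma(\mathrm Eu)^2=1-\gamma\operatorname{Var}u .$$
On the other hand, $u^2\le1/\alpha$, so
$$\mathrm E[u^2\ln u^2]\le\operatorname{Var}(u^2)\le(4/\alpha)\operatorname{Var}u.$$
Jensen's inequality for the measure with density $u^2$ now gives
$$\|u\|_\rho^2\ge\exp\big(-2\kappa\,\mathrm E[u^2\ln u^2]\big)\ge1-\gamma\operatorname{Var}u .$$
Thus $\|\mathrm E[u|A]\|_2\le\|u\|_\rho$, and (5) follows by the Cauchy–Schwarz inequality.

Apply (5) to the indicators of $g=c$ and $g'=c$, sum over $c$, and use Cauchy–Schwarz once more:
$$\Pr(g=g')\le\sum_c\Pr(g=c)^{1/2+\kappa}\Pr(g'=c)^{1/2}\le\max_c\Pr(g=c)^\kappa. \qquad ∎$$

## Appendix B: Proof of Theorem 2

Since $\mathrm E\dim V^t_{Y^t}\ge H(U|Y^t)$, the data processing inequality gives $\lambda_t\ge H(X|Y^t)\ge0$. Choose $\gamma$ so that $R\ge H(X|Y^t)+3\gamma$ for all $t$, and $R_t\ge\lambda_t+8\gamma$ whenever $R_t<R$. Before padding, the codeword has length at most $n(R-\gamma)+O(\log n)\le r$.

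Fix a sub-block and a terminal. Each of the following statements fails with probability $2^{-\Omega(\ell)}$.

1. *The value $g(\mathbf x)$ is defined.* By Hoeffding's inequality, $\mathcal T$ has probability $1-2^{-\Omega(\ell)}$. So, except with probability $2^{-\Omega(\ell)}$, the set $\mathcal T_{\mathbf x}=\{\mathbf u:(\mathbf x,\mathbf u)\in\mathcal T\}$ has conditional probability at least $1/2$. It then has at least $2^{\ell(H(U|X)-\gamma)-1}$ elements. If $m_1=0$, any of them will do. Otherwise, the events $\mathbf uJ=\mathbf b$ are pairwise independent and have probability $2^{-m_1}$. By Chebyshev's inequality, all of them fail with probability at most $2^{m_1}/|\mathcal T_{\mathbf x}|\le2^{1-\gamma\ell}$.

2. *The space $F(\mathbf y)$ contains $g(\mathbf x)$ and has dimension at most $\ell(\lambda_t+6\gamma)+2$.* Each pair $(x_i,u_i)$ and each pair $(x_i,y_i)$ has positive probability, so $u_i\in V^t_{y_i}$. This proves containment. By Hoeffding's inequality, except with probability $2^{-\Omega(\ell)}$,
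$$\sum_i\dim V^t_{y_i}\le\ell\big(\mathrm E\dim V^t_{Y^t}+\gamma\big).$$
For such $\mathbf y$, the expected size of $F(\mathbf y)$ is
$$2^{\sum_i\dim V^t_{y_i}-m_1+m_2}\le2^{\ell(\lambda_t+5\gamma)+2},$$
because $H(X|U)-H(U|X)=H(X)-H(U)$. Markov's inequality gives the dimension bound.

3. *Given the word $g(\mathbf x)C$, decoding step 3 returns $\mathbf x$.* The true sub-block passes the probability test, by Hoeffding's inequality. Consider a competitor $\mathbf x'\ne\mathbf x$. If $g(\mathbf x')=g(\mathbf x)$, then $\mathbf x'$ is one of at most $2^{\ell(H(X|U)+\gamma)}$ partners of $\mathbf u$ in $\mathcal T$, and $\varphi(\mathbf x')=\varphi(\mathbf x)$. Since $\mathbf u$ is chosen independently of $\varphi$, such a competitor exists with probability at most $2^{-\gamma\ell}$. If $g(\mathbf x')\ne g(\mathbf x)$, the two values collide under $C$ with probability $2^{-\lfloor\ell(R-\gamma)\rfloor}$. At most $2^{\ell(H(X|Y^t)+\gamma)}$ competitors pass the test, so these collisions contribute at most $2^{1-\gamma\ell}$.

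For large $c_0$, all three statements hold for every sub-block and terminal with probability at least $1-1/(2n)$. This event does not involve $\Gamma$.

A terminal with $R_t=R$ obtains $Z$ from its $r$ independent equations. For any other terminal, statement 2 shows that the guess contains $Z$ and has dimension at most
$$n(\lambda_t+6\gamma)+2n/\ell+O(\log n)\le n(R_t-\gamma).$$
For each fixed nonzero vector $w$, the vector $w\Gamma$ is uniform among the nonzero vectors, so $\Pr(w\Gamma B_t=0)\le2^{-\lfloor R_tn\rfloor}$. Hence a second point of the guess fits the received bits with probability at most $2^{1-\gamma n}$. This proves the error bound.

Every table and search has size $2^{O(\ell)}=n^{O(1)}$, and the remaining operations are linear algebra. Finally, to obtain $\Lambda(X|Y^t)\le\lambda_t$, add a terminal without side information at a rate $R>\max\{H(X),\lambda_t\}$, and let $R_t$ decrease to $\lambda_t$. ∎
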